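# Local Satisfiability between log n and n: A Tight Bound of (15+√5)/22 for Max SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CNF formula is $k$-satisfiable if any $k$ of its clauses can be satisfied together. The logarithmic-space $0.618$-approximation for Max $r$-SAT of [Biswas and Raman, 2021] rests on the theorem of [Lieberherr and Specker, JACM 1981] about $2$-satisfiable formulas. For large constant $k$, the fraction of clauses guaranteed to be satisfiable is known to approach $3/4$. We determine how far the guarantee can be pushed when $k$ grows sublinearly with the number $n$ of variables. The answer is
$$\gamma=(15+\sqrt5)/22=0.78345\ldots$$

For every fixed $\epsilon>0$, we construct $\Omega(n)$-satisfiable $3$-CNF formulas in which no assignment satisfies more than a $(\gamma+\epsilon)$-fraction of the clauses. Conversely, $k=O(\log n)$ already guarantees a $(\gamma-\epsilon)$-fraction. A deterministic logarithmic-space algorithm finds either such an assignment or an unsatisfiable subformula of size logarithmic in the input length.

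The same constant is a threshold for the space needed by resolution. If less than a $\gamma$-fraction of a formula can be satisfied, then it can be refuted with four clauses in memory. At $\gamma+\epsilon$, some $3$-CNF formulas require linear space and exponential length.

## 1 Introduction, Motivation and Our Results

One of the oldest ways to approximate Max SAT is to dispose of small contradictions and then argue that much of what remains can be satisfied. Lieberherr and Specker [16] showed that a formula without two complementary unit clauses has an assignment satisfying a $(\sqrt5-1)/2$-fraction of its clauses. The approach suits algorithms with little memory, since a contradiction among $k$ clauses can be found by keeping $k$ pointers into the input. Biswas and Raman [5] used the case $k=2$ to obtain a $0.618$-approximation for Max $r$-SAT in logarithmic space. An algorithm with sublinear space can afford a far larger $k$, and this paper determines what that would gain.

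The *value* $\operatorname{val}(F)$ of a CNF formula $F$ is the largest fraction of its clauses that one assignment satisfies. The formula is *$k$-satisfiable* if every collection of at most $k$ of its clauses is satisfiable. Let $\rho_r(k,n)$ be the infimum of $\operatorname{val}(F)$ over $k$-satisfiable formulas with at most $n$ variables and at most $r$ literals per clause. We allow $r=\infty$.

Two classical facts bound this quantity. For growing $k$ it is at least $3/4-o(1)$ [20]. For $k=o(n)$ and $r\ge3$ it is at most $7/8+o(1)$, because random $3$-CNF formulas of constant density are $\Omega(n)$-satisfiable [7]. We know of no earlier improvement on either constant for $\log n\ll k\ll n$. Neither is tight: throughout this range the limit is $\gamma=(15+\sqrt5)/22$.

**The Model.** As in [5], an algorithm has a read-only input, a write-only output stream and a work space measured in bits. The length $N$ of a formula is its number of variables plus its number of literal occurrences. Hidden constants may depend on the fixed accuracy $\epsilon$, but not on $r$.

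**Related Work.** For fixed $k$ and unrestricted $n$, the guaranteed fraction is $(\sqrt5-1)/2$ for $k=2$ [16], $2/3$ for $k=3$ [17, 13], and about $0.6992$ for $k=4$ [15]. Huang and Lieberherr [11] showed that it never exceeds $3/4$, and Trevisan [20] proved that it tends to $3/4$. These figures allow repeated clauses, which matters for small $k$ [13]. Our results hold with or without repetitions.

Our analysis of small subformulas follows the sparsity arguments of Chvátal and Szemerédi [7] and Ben-Sasson and Wigderson [4]. Molloy and Salavatipour [18] studied how long chains of binary constraints govern the resolution complexity of random instances.

The algorithm borrows several tools. Ranking literals by unit propagation comes from [20], and splitting variables into copies comes from [19]. Klein et al. [14] used region growing for $2$-CNF formulas, with an $O(\log n\log\log n)$ loss. We use instead a random threshold followed by the random-order method of Călinescu et al. [6], a combination that Anand et al. [1] applied to Min $2$-SAT. We claim no novelty for these tools. Our contribution is the threshold, the formulas that attain it, and the rounding that matches them.

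**Results.** Fix any $\epsilon>0$.

- There are $\Omega(n)$-satisfiable $3$-CNF formulas of value at most $\gamma+\epsilon$ (Section 3).
- For a suitable constant $K$, every $(K\log n)$-satisfiable formula has value at least $\gamma-\epsilon$. With $O(\log N)$ bits, one can find in any formula either an assignment this good or $O(\log N)$ contradictory clauses (Section 4).
- The worst-case space of resolution refutations jumps from constant to linear at value $\gamma$ (Section 5.1).
- For $3\le r\le\infty$, the guarantee has three plateaus (Section 5.2). The middle one is the new result.

| Range of $k$ | $1\ll k\ll\log n$ | $\log n\ll k\ll n$ | $k\gg n$ |
|---|---|---|---|
| Limit of $\rho_r(k,n)$ | $3/4$ | $(15+\sqrt5)/22$ | $1$ |

The negative results concern local satisfiability and resolution, not arbitrary sublinear-space algorithms. The algorithm is a $(\gamma-\epsilon)$-approximation on formulas without small contradictions, including all satisfiable formulas. On other formulas it may return a contradiction instead.

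## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A clause is a nonempty set of literals on distinct variables, and a formula is a nonempty multiset of clauses. An $r$-CNF formula has at most $r$ literals per clause. Throughout,
$$p=\frac{\sqrt5-1}{2},\qquad \beta=1-\gamma=\frac{7-\sqrt5}{22}.$$
We have $p^2=1-p$, and direct calculation gives
$$\beta=\frac{p^3}{1+p^5}=\frac{3p-1}{8p-1}.\tag{1}$$

A variable is *pure* in a collection of clauses if it occurs there with exactly one sign. A minimal unsatisfiable collection has no pure variable. So a formula is $k$-satisfiable if every nonempty collection of at most $k$ of its clauses has a pure variable.

A *fractional assignment* $t$ maps literals to $[0,1]$ with $t(\neg\ell)=1-t(\ell)$. Put
$$\operatorname{loss}(C,t)=\prod_{\ell\in C}(1-t(\ell)),$$
and let $\operatorname{loss}(F,t)$ be its average over the clauses of $F$. Rounding the variables independently shows that $\operatorname{val}(F)\ge1-\operatorname{loss}(F,t)$. We will also use
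$$\Big|\prod_i y_i-\prod_i z_i\Big|\le\sum_i|y_i-z_i|\qquad\text{for } y_i,z_i\in[0,1].\tag{2}$$

For a collection of two-literal clauses, the *implication graph* has the literals as vertices. Each clause $\neg u\vee v$ contributes the arcs $u\to v$ and $\neg v\to\neg u$. Directed distances satisfy $d(u,v)=d(\neg v,\neg u)$. The collection is unsatisfiable exactly when $d(x,\neg x)$ and $d(\neg x,x)$ are both finite for some variable $x$ [2].

### 2.1 Space Overheads

Intermediate formulas and assignments are never stored. Each of their bits is recomputed when it is needed. A constant number of logarithmic-space procedures composed in this way still runs in logarithmic space, and hence in polynomial time.

### 2.2 Hash Families and Expanders

Let $P$ be a prime. Evaluating a random polynomial of degree less than $j$ over $\mathbb F_P$ gives a *$j$-wise independent hash function* $h:[P]\to[P]$, meaning that any $j$ of its values are independent and uniform. These functions can be enumerated and evaluated with $O(j\log P)$ bits.

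Such a function orders its domain by hash value, with ties broken by index. We need a weak form of min-wise independence, and include the short proof.

**Proposition 1 (cf. Indyk [12]).** *Let $h$ be $5$-wise independent and let $w\in X\subseteq[P]$. Then $w$ is the first element of $X$ with probability at most $9/|X|$.*

*Proof.* Assume $|X|\ge2$ and condition on $h(w)=i+1$. Let $Z$ count the other elements of $X$ with hash value at most $i$. Its mean is $\mu=(|X|-1)i/P$, and its fourth central moment is at most $\mu+3\mu^2$. Hence $\Pr[Z=0]\le\min\{1,4/\mu^2\}$. The element $w$ can be first only if $Z=0$. Averaging over $i$ bounds the probability by
$$\frac1P+\frac1{|X|-1}\int_0^\infty\min\{1,4/\mu^2\}\,d\mu=\frac1P+\frac4{|X|-1}\le\frac9{|X|}.\qquad\square$$

The next statement follows by taking a fixed power of the Margulis graphs.

**Proposition 2 (Gabber and Galil [9]; see [10], Theorem 8.2).** *For every $\zeta>0$ there is a $B$ with the following property. For every $s\ge1$ there is a $B$-regular multigraph on $s^2$ vertices, with neighbours computable in logarithmic space, whose normalized adjacency matrix $A$ satisfies $\|Af\|_2\le\zeta\|f\|_2$ for every $f$ of mean zero.*

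## 3 Locally Satisfiable Formulas of Small Value

We mix clauses of three shapes: $x\vee y$, $\ \neg x\vee y$ and $\neg x\vee\neg y\vee\neg z$. Their proportions are
$$a=\frac{3p-1}{8p-1},\qquad b=\frac{5p-1}{8p-1},\qquad c=\frac1{8p-1},$$
which are positive and sum to $1$. By (1) we have $a=\beta$. Comparing coefficients gives, for $t\in[0,1]$,
$$a(1-t)^2+b\,t(1-t)+c\,t^3=\beta+c\,t\,(t-p)^2\ \ge\ \beta.\tag{3}$$
The left side is the probability that a random clause fails when a $t$-fraction of the variables is true.

To obtain local satisfiability, we arrange the variables in layers and let implications lead only from one layer to the next. This rules out long chains of implications and costs very little in (3).

**Definition 1 (Layered Clauses).** Let $V_1,\dots,V_{L+1}$ be disjoint sets of variables. A clause is *layered* if, for some $i\in[L]$, it has one of these types:

1. $x\vee y$ with $x,y\in V_i$;
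2. $\neg x\vee y$ with $x\in V_i$ and $y\in V_{i+1}$;
3. $\neg x\vee\neg y\vee\neg z$ with $x,y,z\in V_i$.

The first lemma shows that a sparse collection of layered clauses must contain pure variables.

**Lemma 1.** *Let $\eta=1/(6L+2)$. In any collection $G$ of $s$ layered clauses, at most $\sum_{C\in G}|C|-(1+\eta)s$ variables occur with both signs.*

*Proof.* For $x\in V_i$, give the literal $x$ weight $\frac12-i\eta$ and the literal $\neg x$ weight $\frac12+i\eta$. All weights are nonnegative. Clauses of the three types have total weights
$$1-2i\eta,\qquad 1-\eta,\qquad \tfrac32+3i\eta,$$
respectively. Since $1\le i\le L$, each is at most $|C|-1-\eta$. A variable occurring with both signs contributes at least $1$ to the total weight of $G$. $\square$

**Theorem 1.** *For every $\epsilon>0$ there is a $\delta>0$ such that, for all large $n$, some $3$-CNF formula $F$ with at most $n$ variables and no repeated clauses has the following properties.*

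1. *$\operatorname{val}(F)\le\gamma+\epsilon$.*
2. *Every collection of $s$ clauses of $F$, where $1\le s\le\delta n$, has more than $\delta s$ pure variables.*

*In particular, $F$ is $\lfloor\delta n\rfloor$-satisfiable.*

*Proof.* Let $L=\lceil1/\epsilon\rceil$ and $\Delta=\lceil8/\epsilon^2\rceil$. Take layers of size $M=\lfloor n/(L+1)\rfloor$, and draw $m=\Delta n$ layered clauses independently. For each clause, choose $i\in[L]$ uniformly, choose the type with probabilities $a,b,c$, and choose distinct variables uniformly from the appropriate layers.

**Bounding the value.** Fix an assignment, and let $t_i$ be the fraction of true variables in $V_i$. Choosing the variables of a clause with replacement changes its distribution by at most $3/M$ in total variation. A random clause therefore fails with probability at least
$$\frac1L\sum_{i=1}^L\Big(a(1-t_i)^2+b\,t_i(1-t_{i+1})+c\,t_i^3\Big)-\frac3M.$$
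Since $t_it_{i+1}\le(t_i^2+t_{i+1}^2)/2$, we have
$$t_i(1-t_{i+1})\ge t_i(1-t_i)+\tfrac12(t_i^2-t_{i+1}^2).$$
The last terms telescope. By (3), the failure probability is at least $\beta-1/(2L)-3/M$.

By Hoeffding's inequality, the fraction of failed clauses falls $\epsilon/4$ below its mean with probability at most $e^{-\epsilon^2m/8}\le e^{-n}$. There are at most $2^n$ assignments. So with probability $1-o(1)$, the value is at most $\gamma+3\epsilon/4+3/M$.

**Counting variables in small subformulas.** Fix $s$ of the $m$ clause indices, with $6s\le M$. Condition on the types and layers of these clauses, and reveal their variables one occurrence at a time. Call an occurrence a *repeat* if its variable has already been revealed.

There are at most $3s$ occurrences. Given the past, each is a repeat with probability at most $3s/(M-2)\le6s/M$. Hence the probability that some $s$ clauses have at least $(1+\eta/2)s$ repeats is at most
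$$\binom ms2^{3s}\Big(\frac{6s}M\Big)^{(1+\eta/2)s}\le\Big(A\,(s/n)^{\eta/2}\Big)^s,$$
where $A$ depends only on $\epsilon$.

Choose $0<\delta\le\eta/2$ so that $A\delta^{\eta/2}\le1/2$ and $6\delta n\le M$ for large $n$. For $s\le\delta n$ the bound is at most $2^{-s}$, and for each fixed $s$ it tends to $0$. Its sum over $1\le s\le\delta n$ is therefore $o(1)$.

Thus, with probability $1-o(1)$, every collection $G$ of $s$ clauses with $1\le s\le\delta n$ contains more than $\sum_{C\in G}|C|-(1+\eta/2)s$ distinct variables. By Lemma 1, more than $\eta s/2\ge\delta s$ of them are pure.

**Removing repetitions.** Two draws coincide with probability $O(1/M^2)$, so the expected number of coinciding pairs is $O(1)$. With probability $1-o(1)$, deleting duplicates removes at most $\sqrt n$ clauses. This changes the value by $o(1)$ and preserves the second property. $\square$

## 4 A Matching Guarantee in Logarithmic Space

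In this section we show that the formulas of Theorem 1 are asymptotically the worst possible, even when only logarithmically many clauses are inspected at a time.

### 4.1 A Two-Point Rounding

Equality holds in (3) at $t=p$ and at $t=0$. This suggests mixing the golden-ratio assignment of [16] with a second assignment that makes every preferred literal false.

Let $U$ be a set of literals that is *consistent*, meaning that it contains no complementary pair. A variable and its two literals are *free* if neither literal is in $U$. Let $\sigma$ be an assignment to the free variables.

**Definition 2 (Good Clauses).** A clause is *good* for $(U,\sigma)$ if it contains a literal of $U$, or has at least three free literals, or has exactly two free literals and $\sigma$ satisfies at least one of them.

Define two fractional assignments $t^{(1)}$ and $t^{(2)}$. Both give the literals of $U$ value $1$. A free literal satisfied by $\sigma$ gets value $p$ in $t^{(1)}$ and value $0$ in $t^{(2)}$. Let $\lambda=1/(1+p^5)$.

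**Lemma 2.** *Every good clause has a subclause $C'$ of at most three literals with*
$$\lambda\operatorname{loss}(C',t^{(1)})+(1-\lambda)\operatorname{loss}(C',t^{(2)})\le\beta.$$

*Proof.* A literal of $U$ has loss $0$ in both assignments. A good clause without such a literal contains one of the following patterns of free literals.

| Values under $\sigma$ | Loss in $t^{(1)}$ | Loss in $t^{(2)}$ |
|---|---|---|
| true, true | $(1-p)^2=p^4$ | $1$ |
| true, false | $(1-p)p=p^3$ | $0$ |
| false, false, false | $p^3$ | $0$ |

We have $1-\lambda=\lambda p^5$ and $p^4+p^5=p^3$. Each row therefore averages to $\lambda p^3$, which equals $\beta$ by (1). $\square$

### 4.2 Making Almost All Clauses Good

The next lemma supplies $\sigma$. Its rounding is in the style of [6, 1], arranged so that it needs only a short seed.

**Lemma 3.** *Let $G$ be a collection of two-literal clauses on at most $n$ variables, where $n\ge2$, and let $D$ be a positive integer. Suppose no variable $x$ has both $d(x,\neg x)\le3D$ and $d(\neg x,x)\le3D$. Then some random assignment $\sigma$ violates each clause of $G$ with probability at most $22\ln(2n)/D$.*

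*The seed of $\sigma$ has $O(\log(nD))$ bits. Given the seed and access to distances up to $3D$, the assignment is computable with $O(\log(nD))$ bits.*

*Proof.* Choose independently a uniform threshold $\theta\in\{2D+1,\dots,3D\}$, a uniform radius $R\in[D]$, and an order of the literals as in Proposition 1. For the order, use a prime between $2n$ and $4n$.

**Setting forced literals.** Put $\tau(u)=d(\neg u,u)$, and call $u$ *forced* if $\tau(u)\le\theta$. By hypothesis, the forced literals are consistent. Set them to true. Call a literal *open* if neither it nor its negation is forced.

**Setting open literals.** For an open literal $u$, let
$$A_R(u)=\{w: w\text{ is open and }d(w,u)\le R\}.$$
This set contains $u$. It is also disjoint from $A_R(\neg u)$, since a common element $w$ would satisfy
$$d(w,\neg w)\le d(w,u)+d(u,\neg w)=d(w,u)+d(w,\neg u)\le2R<\theta,$$
and then $\neg w$ would be forced. Set $u$ to true if $\min A_R(u)<\min A_R(\neg u)$ in the chosen order, and to false otherwise.

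**Bounding the failure probability.** Consider a clause $\neg u\vee v$. Its two arcs give $\tau(v)\le\tau(u)+2$. So the probability that $u$ is forced and $v$ is not is at most $2/D$. Likewise, the probability that $\neg v$ is forced and $\neg u$ is not is at most $2/D$. Outside these two events, the clause can fail only if $u$ and $v$ are both open.

Fix a $\theta$ for which both are open. Then $A_R(u)\subseteq A_{R+1}(v)$ and $A_R(\neg v)\subseteq A_{R+1}(\neg u)$. Suppose that
$$\min A_{R+1}(z)=\min A_R(z)\quad\text{for both }z=v\text{ and }z=\neg u.\tag{4}$$
If $u$ is true, then
$$\min A_R(v)\le\min A_R(u)<\min A_R(\neg u)\le\min A_R(\neg v),$$
so $v$ is true as well. Thus (4) implies that the clause is satisfied.

For fixed $R$ and $z$, Proposition 1 shows that the equality in (4) fails with probability at most
$$9\Big(1-\frac{|A_R(z)|}{|A_{R+1}(z)|}\Big)\le9\ln\frac{|A_{R+1}(z)|}{|A_R(z)|}.$$
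The average over $R\in[D]$ telescopes to at most $9\ln(2n)/D$. In total, the clause fails with probability at most $(4+18\ln(2n))/D\le22\ln(2n)/D$.

To evaluate $\sigma$ at a variable, test whether either of its literals is forced. If neither is, scan all literals while keeping the two current minima. This takes the stated space. $\square$

We now obtain $U$ by stopping unit propagation after a random number of rounds.

**Lemma 4.** *Let $q\ge2$ be an integer and let $H=2q$. Let $F$ be an $H$-CNF formula on $n\ge2$ variables, and put $D=22q\lceil\log_2(2n)\rceil$. Call a clause short if it has fewer than $H$ literals. Then at least one of the following exists:*

- *(a) an unsatisfiable collection of at most $6DH^q$ short clauses of $F$;*
- *(b) a fractional assignment $t$ whose values are multiples of $1/q$, with $\operatorname{loss}(F,t)\le\beta+5/q$.*

*If $q$ is fixed and every variable occurs in a bounded number of clauses, one of these objects can be computed with $O(\log n)$ bits.*

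*Proof.* **Propagating unit clauses.** Put $U_0=\emptyset$. Obtain $U_{j+1}$ from $U_j$ by adding every literal $\ell$ that belongs to a short clause whose other literals all have their negations in $U_j$.

By induction, each literal of $U_j$ is implied by at most $H^j$ short clauses, since $1+(H-1)H^j\le H^{j+1}$. If $U_q$ is inconsistent, at most $2H^q$ short clauses are contradictory and (a) holds. Assume from now on that $U_q$ is consistent.

Call a short clause *stuck at $j$* if it contains no literal of $U_j$ and has at most one literal that is free with respect to $U_j$. Such a clause contains a literal of $U_{j+1}$. Consequently, a clause is stuck for at most one $j$.

**Forming the residual formulas.** For $0\le j<q$, take each short clause with no literal in $U_j$ and exactly two free literals, and keep only those two literals. Let $G_j$ be the resulting collection. Each of its clauses is implied by at most $1+(H-2)H^j\le H^q$ short clauses of $F$.

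If some $G_j$ violates the hypothesis of Lemma 3, the two paths give at most $6D$ contradictory clauses of $G_j$, and (a) follows. Assume that this does not happen.

**Rounding.** Choose $j\in\{0,\dots,q-1\}$ uniformly, and draw $\sigma$ by applying Lemma 3 to $G_j$ on all the free variables. A short clause is good for $(U_j,\sigma)$ unless it is stuck at $j$ or $\sigma$ violates its clause in $G_j$. Each of these events has probability at most $1/q$.

Take $t^{(1)}$ with probability $\lambda$ and $t^{(2)}$ otherwise. Move the value of each variable to a nearest point of $\{1/q,\dots,(q-1)/q\}$, and call the result $t$. No value moves by more than $1/q$.

Apply (2) to the subclause given by Lemma 2. It follows that each short clause has expected loss at most $\beta+3/q+2/q$. A clause with $H$ literals always has loss at most $(1-1/q)^{2q}\le e^{-2}<\beta$. Some outcome therefore satisfies (b).

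**Bounding the space.** Membership in $U_j$ is decided by a recursion of depth at most $q$, with $O(\log n)$ bits per level. The same recursion can output clauses that imply a given member. This gives access to each $G_j$.

If variables occur in at most $B'$ clauses, the implication graphs have out-degree at most $B'$. A walk of length at most $3D$ is then described by its starting point and $O(D\log(B'+1))=O(\log n)$ further bits. Enumerating these descriptions determines all distances up to $3D$, together with paths attaining them. We can thus detect either case leading to (a) and output the contradiction.

If neither case occurs, enumerate $j$, the seed of $\sigma$, and the choice between $t^{(1)}$ and $t^{(2)}$. Output the resulting $t$ of least loss. The total loss times $q^H$ is an integer of $O(\log n)$ bits, so the comparisons are exact. $\square$

### 4.3 General Formulas

The following theorem removes the restrictions on clause length and on the number of occurrences.

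**Theorem 2.** *For every $0<\epsilon<1$ there is a constant $K$ such that the following hold for every CNF formula $F$ with $n\ge2$ variables and length $N$.*

1. *If $F$ is $\lceil K\log n\rceil$-satisfiable, then $\operatorname{val}(F)\ge\gamma-\epsilon$.*
2. *A deterministic algorithm using $O(\log N)$ bits outputs either an unsatisfiable collection of at most $K\log N$ clauses of $F$, or an assignment satisfying at least a $(\gamma-\epsilon)$-fraction of the clauses.*

*Proof.* Let $q=\lceil7/\epsilon\rceil$ and $H=2q$. Cut every clause with more than $H$ literals down to its first $H$ literals. Call the result $F_0$, and let $m$ be its number of clauses.

Every short clause of $F_0$ is a clause of $F$, and an assignment that satisfies a truncated clause also satisfies the original. Lemma 4 applied to $F_0$ therefore proves the first statement. It remains to describe the algorithm.

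**Computing a formula with bounded occurrences.** Take $\zeta=1/(2Hq)$, and let $B$ be as in Proposition 2. A variable $x$ with $d_x\ge1$ occurrences in $F_0$ receives $\lceil\sqrt{d_x}\rceil^2\le4d_x$ copies, which form the vertices of an expander. Assign distinct copies $v_o$ to the occurrences $o$ of $x$, in input order.

Consider a clause with occurrences $o_1,\dots,o_h$. For each $(e_1,\dots,e_H)\in[B]^H$, produce a *lift* of the clause by replacing the variable at $o_i$ with the $e_i$-th neighbour of $v_{o_i}$, for $i\in[h]$. Signs are kept.

The lifts form a formula $F'$ with at most $4N$ variables, computable in logarithmic space. Each copy is the $e$-th neighbour of $v$ for exactly $B$ pairs $(v,e)$, and each pair is used in at most $B^{H-1}$ lifts. So each copy occurs in at most $B^H$ clauses.

Apply the algorithm of Lemma 4 to $F'$, adding an unused variable if $F'$ has only one.

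**Recovering a contradiction.** If the algorithm returns contradictory short clauses, output the clauses of $F$ from which they were lifted. There are $O(\log N)$ of them. They are contradictory, because a satisfying assignment for them could be given to all the copies.

**Recovering a fractional assignment.** Otherwise the algorithm returns $t'$ with $\operatorname{loss}(F',t')\le\beta+5/q$. Let $t(x)$ be the average of $t'$ over the copies of $x$, and put $t(x)=0$ if $x$ does not occur in $F_0$. For an occurrence $o$, let $t_o$ be the average of $t'$ over the neighbours of $v_o$. The Cauchy–Schwarz inequality and Proposition 2 give
$$\sum_{o\text{ an occurrence of }x}|t_o-t(x)|\le\sqrt{d_x}\cdot\zeta\sqrt{4d_x}=2\zeta d_x.$$

The average loss of the lifts of a clause equals the loss of that clause computed with $t_o$ in place of $t(x)$ at each occurrence. By (2) and $\sum_xd_x\le Hm$,
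$$\operatorname{loss}(F_0,t)\le\operatorname{loss}(F',t')+2\zeta H\le\beta+6/q.$$

**Computing an assignment for $F$.** Let $P$ be the least prime with $P\ge\max\{n,Hq\}$, and let $h$ be an $H$-wise independent hash function. Set $x$ to true if $h(x)\le P\,t(x)$. The probability of this is within $1/P$ of $t(x)$. By (2), the expected fraction of failed clauses of $F_0$ is at most
$$\beta+6/q+H/P\le\beta+\epsilon.$$
Enumerate all $h$ and output the best assignment. The algorithm composes a constant number of logarithmic-space procedures, so it uses $O(\log N)$ bits. $\square$

## 5 Thresholds

### 5.1 The Space of Resolution Refutations

A resolution refutation maintains a set of clauses in memory. In one step it may load a clause of $F$, erase a clause, or derive $C\vee C'$ from stored clauses $C\vee x$ and $C'\vee\neg x$. It ends when it derives the empty clause. Its *length* is the number of clauses loaded or derived. Its *space* is the largest number of clauses stored at once, and its *width* is the size of its largest clause.

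**Proposition 3 (Ben-Sasson and Wigderson [4]; Atserias and Dalmau [3]).** *Let $F$ be an unsatisfiable $3$-CNF formula on at most $n$ variables, and suppose that every refutation of $F$ has width at least $w\ge3$. Then every refutation has length $2^{\Omega((w-3)^2/n)}$ and space at least $w-3$.*

**Theorem 3.**

1. *Every CNF formula on $n$ variables with value less than $\gamma$ has a resolution refutation of length $O(n)$ and space at most $4$.*
2. *For every $0<\epsilon<\beta$ and all large $n$, some $3$-CNF formula on at most $n$ variables has value at most $\gamma+\epsilon$ and requires refutations of length $2^{\Omega(n)}$ and space $\Omega(n)$.*

*Proof.* **Refuting formulas of value less than $\gamma$.** Start with $U=\emptyset$. While some clause has no literal in $U$ and exactly one free literal, add that literal to $U$ and record the clause as its *reason*. The final set $U$ is consistent. Call the negations of its members *falsified*.

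A clause consisting of free and falsified literals can be *cleaned* as follows. Resolve its most recently falsified literal against the corresponding reason, and repeat. Each step introduces only literals that were falsified earlier. After at most $n$ steps only the free literals remain, and three stored clauses suffice.

If some clause of $F$ is entirely falsified, cleaning it gives the refutation. Otherwise, every clause without a literal of $U$ has at least two free literals. Let $G$ consist of the free parts of those that have exactly two. If some $\sigma$ satisfied $G$, every clause would be good for $(U,\sigma)$, and Lemma 2 would give $\operatorname{val}(F)\ge\gamma$. So $G$ is unsatisfiable, and its implication graph has simple paths from $x$ to $\neg x$ and from $\neg x$ to $x$ for some variable $x$.

Resolve, in order, the clauses of $F$ underlying the first path. The result consists of $\neg x$ and falsified literals, and cleaning leaves $\neg x$. Keep this clause, derive $x$ from the second path in the same way, and resolve the two. This takes length $O(n)$ and space $4$.

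**The lower bound.** We apply the width argument of [4] to the formula of Theorem 1, which is unsatisfiable because $\gamma+\epsilon<1$. For a clause $C$, let $\mu(C)$ be the least number of clauses of $F$ that imply $C$. Loaded clauses have $\mu\le1$, and the empty clause has $\mu>\delta n$. The measure of a resolvent is at most the sum of the measures of its premises. Every refutation therefore contains a clause $C$ with $\delta n/2<\mu(C)\le\delta n$.

Let $G$ be a smallest collection of clauses of $F$ implying $C$, and let $x$ be pure in $G$. Remove from $G$ one clause in which $x$ occurs. By minimality, some assignment satisfies the remaining clauses and falsifies $C$. Resetting $x$ according to its sign in $G$ satisfies all of $G$, and hence satisfies $C$. So $x$ occurs in $C$.

By Theorem 1, the clause $C$ has more than $\delta^2n/2$ literals. Proposition 3 completes the proof. $\square$

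### 5.2 The Three Plateaus

For the first plateau we use the known limit for constant $k$.

**Proposition 4 (Trevisan [20]).** *For every $\epsilon>0$ there is a $k_0$ such that every $k_0$-satisfiable CNF formula has value at least $3/4-\epsilon$.*

The last theorem combines Theorems 1 and 2 with two standard probabilistic arguments. It shows that neither end of the range $\log n\ll k\ll n$ can be extended by more than a constant factor.

**Theorem 4.** *Let $3\le r\le\infty$ and $k=k(n)$. Then*
$$\lim_{n\to\infty}\rho_r(k,n)=\begin{cases}3/4&\text{if }k\to\infty\text{ and }k=o(\log n),\\[2pt](15+\sqrt5)/22&\text{if }k=\omega(\log n)\text{ and }k=o(n),\\[2pt]1&\text{if }k=\omega(n).\end{cases}$$

*Proof.* **The first range.** Proposition 4 gives the lower bound. For the upper bound we use the deletion method of Erdős [8]. Fix $\epsilon>0$ and let $\Delta=\lceil8/\epsilon^2\rceil$. Draw $\Delta n$ independent two-literal clauses with uniform variables and signs. The Hoeffding bound used in Theorem 1 shows that the value is at most $3/4+\epsilon/4$ with probability $1-o(1)$.

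View the clauses as the edges of a multigraph on the variables. The expected number of cycles of length $j\ge2$ is at most
$$n^j\Big(\Delta n\Big/\binom n2\Big)^j\le(4\Delta)^j.$$
For $g=\lfloor\ln n/(2\ln(4\Delta))\rfloor$, the expected number of cycles of length at most $g$ is thus $O(\sqrt n)$. Delete one clause from each. With probability $1-o(1)$, the value remains at most $3/4+\epsilon$.

Any nonempty collection of at most $g$ remaining clauses is a forest, and a leaf of that forest is a pure variable. The formula is therefore $g$-satisfiable, and $k\le g$ for large $n$.

**The second range.** Fix $\epsilon>0$. For large $n$ we have $\lceil K\log n\rceil\le k\le\delta n$. Theorems 1 and 2 then give $\gamma-\epsilon\le\rho_r(k,n)\le\gamma+\epsilon$.

**The third range.** Sample $k$ clauses independently and uniformly from a $k$-satisfiable formula $F$. The sample is always satisfiable, while a fixed assignment satisfies it with probability at most $\operatorname{val}(F)^k$. Hence $2^n\operatorname{val}(F)^k\ge1$, and $\rho_r(k,n)\ge2^{-n/k}\to1$. $\square$
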